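\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\Rn}{\mathcal{R}_n}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}[lem]{Proposition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\allowdisplaybreaks

\begin{document}
\title{\bf Sharp asymptotics for the H\"older ratio on its whole range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix conjugate exponents $p,q\in(1,\infty)$. We study the ratio of the two sides of H\"older's inequality for independent random points that are uniform in the $\ell_p^n$ and $\ell_q^n$ balls, or follow the cone or the surface measures on the spheres. We determine the density of this ratio up to a relative error $O(1/n)$, uniformly on the whole interval $(0,1)$. The classical saddlepoint formula breaks down at levels that are exponentially small in $n$, and we identify the correction. For the surface measure it involves the Poisson--Dirichlet distribution. As consequences we obtain uniform asymptotics for both tails, the exact asymptotic constant in the Berry--Esseen bound, sharp large deviations, and moderate deviations on all intermediate scales. This strengthens each of the four limit theorems of Fr\"uhwirth and Prochno.
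\end{abstract}

\section{Introduction \& Main results}

An inequality that admits no dimension-free reverse may still be reversible for most points of a high-dimensional space. Gluskin and Milman \cite{GM} observed this for the arithmetic-geometric mean inequality on the Euclidean sphere, and Aldaz \cite{Al} showed that the ratio of the two means concentrates. On $\ell_p^n$ balls and spheres, Kabluchko, Prochno and Vysotsky \cite{KPV} proved a central limit theorem and a large deviation principle (LDP) for that ratio. Kaufmann and Th\"ale \cite{KT}, building on \cite{LR,Ka}, then found tail asymptotics of Bahadur--Rao type at a fixed level, for directions drawn from the cone measure. Maclaurin's inequality is treated in \cite{FJP}.

For H\"older's inequality the quantity of interest is
\[
\Rn:=\frac{\sum_{i=1}^n|X_i^{(n)}Y_i^{(n)}|}{\|X^{(n)}\|_p\,\|Y^{(n)}\|_q}\in[0,1].
\]
The reverse inequality with constant $x$ fails exactly when $\Rn<x$. Fr\"uhwirth and Prochno \cite{FP} proved four results on $\Rn$: a central limit theorem, a Berry--Esseen bound of order $\log n/\sqrt n$, an LDP, and a moderate deviation principle (MDP) for scales $\sqrt{\log n}\ll b_n\ll\sqrt n$. They conjectured that the logarithm in their Berry--Esseen bound can be dropped.

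For balls and cone measures, $\Rn$ is a smooth function of a sample mean. The conjectured rate can therefore be read off from the general bounds of Pinelis and Molzon \cite{PM}, and an Edgeworth expansion exists by \cite{BG}. Our aim is a much stronger statement: a single formula for the law of $\Rn$, with small \emph{relative} error, that holds simultaneously at all levels and covers the surface measure as well.

\subsection{Main results -- The distribution of the H\"older ratio}

We work with the three models of \cite{FP}.

\begin{assumption}\label{Ass}
The exponents $p,q\in(1,\infty)$ are fixed, $\frac1p+\frac1q=1$, and $X^{(n)},Y^{(n)}$ are independent. They are uniformly distributed in the unit balls of $\ell_p^n$ and $\ell_q^n$, or follow the cone probability measures on the two unit spheres, or follow the normalized surface measures on these spheres. We put $j=0$ in the first two cases and $j=1$ in the third.
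\end{assumption}

Let $\zeta,\eta$ be independent positive random variables with densities proportional to $e^{-u^p/p}$ and $e^{-u^q/q}$. Set
\[
m_k:=\E(\zeta\eta)^k=p^{k/p}q^{k/q}\frac{\Gamma(\frac{k+1}p)\Gamma(\frac{k+1}q)}{\Gamma(\frac1p)\Gamma(\frac1q)},\qquad m:=m_1,\qquad \sigma^2:=m_2-2m^2 .
\]
Here $m$ and $\sigma^2$ are the centring and the variance in the central limit theorem of \cite{FP}. For $\theta<1$ let $M(\theta):=\E e^{\theta\zeta\eta}$, and let $\prb_\theta$ be the law with density $e^{\theta\zeta\eta}/M(\theta)$. We shall see that for each $x\in(0,1)$ the minimum in
\begin{equation}\label{eq:I}
I(x):=-\log\min_{\theta<1}\,(1-\theta x)M(\theta)
\end{equation}
is attained at a unique point $\theta(x)$. The map $x\mapsto\theta(x)$ is smooth, with $\theta'>0$ and $\theta(m)=0$. Define
\[
\tau(x):=\frac1{1-x\theta(x)},\qquad
\chi(x):=\frac1{\tau(x)}\left(\frac{\E_{\theta(x)}\zeta^{2p-2}\;\E_{\theta(x)}\eta^{2q-2}}{\E\zeta^{2p-2}\;\E\eta^{2q-2}}\right)^{1/2}.
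\]
For $a>0$ let $(\pi_i)$ have the Poisson--Dirichlet distribution with parameter $a$, and put
\[
\Gamma^*(a):=\frac{\Gamma(a)}{\sqrt{2\pi}\,a^{a-1/2}e^{-a}},\qquad
\omega_p(a):=\E\Big(\sum_i\pi_i^{2-2/p}\Big)^{1/2},\qquad
\Omega_p(a):=\frac{a^{1/2-1/p}\,\omega_p(a)}{\sqrt{\Gamma(2-2/p)}} .
\]
The correction factor in our results is
\[
K(\nu):=\frac{\big(\Omega_p(\nu/p)\,\Omega_q(\nu/q)\big)^j}{\Gamma^*(\nu/p)\,\Gamma^*(\nu/q)},\qquad \nu>0 .
\]
It satisfies $K(\nu)=1+O(1/\nu)$ as $\nu\to\infty$. Unless stated otherwise, all constants depend only on $p$.

\subsubsection{Uniform asymptotics for the density and the tails}

\begin{thmalpha}[Uniform local limit theorem]\label{ThmA}
Under Assumption \ref{Ass} there is $n_0=n_0(p)$ such that, for $n\ge n_0$, the ratio $\Rn$ has a continuous density $f_n$ on $(0,1)$, and
\[
f_n(x)=\sqrt{\frac{n\,\tau(x)^3\,\theta'(x)}{2\pi}}\;\chi(x)^j\,K\big(n\tau(x)\big)\,e^{-nI(x)}\Big(1+O\Big(\frac1n\Big)\Big)
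\]
uniformly in $x\in(0,1)$.
\end{thmalpha}

\begin{rem}
We show below that $\tau(x)\sim1/\log(1/x)$ as $x\to0$, and that $\tau$ is bounded below away from $0$. So $K$ may be omitted on every interval $[\epsilon,1)$, with an error constant depending on $\epsilon$. At $x=e^{-n/\nu}$, however, the factor tends to $K(\nu)$. Since $\Gamma^*$ decreases strictly to $1$, for $j=0$ the formula without $K$ is asymptotically correct along a sequence $(x_n)$ if and only if $\log(1/x_n)=o(n)$.
\end{rem}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
\[
w(x):=\operatorname{sgn}(x-m)\sqrt{2I(x)},\qquad
P_n(x):=\frac{w(x)}{\theta(x)}\sqrt{\tau(x)\theta'(x)}\;\chi(x)^jK\big(n\tau(x)\big),
\]
where $P_n(m)=K(n)$ by continuity.

\begin{thmalpha}[Uniform tail asymptotics]\label{ThmB}
Under Assumption \ref{Ass}, let $T_n(x):=\prb[\Rn\ge x]$ for $x\ge m$ and $T_n(x):=\prb[\Rn\le x]$ for $x<m$. Then, for $n\ge n_0(p)$ and uniformly in $x\in(0,1)$,
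\[
T_n(x)=\Phi\big(-\sqrt{2nI(x)}\big)\,P_n(x)\Big(1+O\Big(\frac1{\sqrt n+n|x-m|}\Big)\Big).
\]
\end{thmalpha}

\subsubsection{Normal approximation, moderate and large deviations}

Let $\varrho(a):=\Gamma(a)/(\Gamma(2a)\Gamma(2-a))$, and set
\[
\kappa_3:=m_3-9mm_2+12m^3,\qquad
\kappa_1:=\begin{cases}\frac m2,&j=0,\\[2pt] \frac m2\big(\varrho(\frac1p)+\varrho(\frac1q)-3\big),&j=1.\end{cases}
\]

\begin{thmalpha}[Exact Berry--Esseen asymptotics]\label{ThmC}
Under Assumption \ref{Ass} and for $n\ge n_0(p)$, the density of $\sqrt n(\Rn-m)/\sigma$ is within $O(1/n)$ in $L^1(\R)$ of
\[
\phi(t)\Big(1+\frac1{\sqrt n}\Big[\frac{\kappa_1}\sigma t+\frac{\kappa_3}{6\sigma^3}(t^3-3t)\Big]\Big).
\]
Consequently,
\[
\sup_{t\in\R}\big|\prb[\sqrt n(\Rn-m)\le\sigma t]-\Phi(t)\big|
=\frac1{\sqrt n}\max_{t\in\R}\phi(t)\Big|\frac{\kappa_1}\sigma+\frac{\kappa_3}{6\sigma^3}(t^2-1)\Big|+O\Big(\frac1n\Big).
\]
The maximum is positive for every $p$ and in all three models.
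\end{thmalpha}

\begin{thmalpha}[Sharp large and moderate deviations]\label{ThmD}
Let Assumption \ref{Ass} hold.
\begin{itemize}
\item[(i)] For every $\epsilon>0$, as $n\to\infty$ and uniformly in $x\in(0,1)$ with $|x-m|\ge\epsilon$,
\[
T_n(x)=\frac{\sqrt{\tau(x)\theta'(x)}\;\chi(x)^jK(n\tau(x))}{|\theta(x)|\sqrt{2\pi n}}\,e^{-nI(x)}\Big(1+O_\epsilon\Big(\frac1n\Big)\Big).
\]
In particular, the rate function in the LDP for $\Rn$ is \eqref{eq:I}, extended by $+\infty$ outside $(0,1)$.
\item[(ii)] If $b_n\to\infty$ and $b_n/\sqrt n\to0$, then $\sqrt n(\Rn-m)/b_n$ satisfies an LDP at speed $b_n^2$ with rate function $t^2/(2\sigma^2)$.
\end{itemize}
\end{thmalpha}

\begin{rem}
For $j=0$ and fixed $x$, the leading term in Theorem \ref{ThmA} is the saddlepoint approximation to a conditional density \cite{Da,BC}. The same circle of ideas underlies \cite{LR,Ka,KT}. Uniformity up to the boundary of the support has been studied for classes of univariate densities \cite{Je}, for log-concave densities \cite{BK} and for ratios of Gaussian quadratic forms \cite{BP}. Gamma laws appear as reference laws in \cite{Je,WBB}. These results do not cover our problem: the underlying vector lives on a surface in $\R^3$, and its standardized tilted laws degenerate as $x\to0$. To our knowledge, the uniformity in Theorems \ref{ThmA} and \ref{ThmB}, the factor $K$, and the sharp asymptotics under the surface measure are new.
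\end{rem}

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\alpha=1/p$, $\beta=1/q$, $b=\min(\alpha,\beta)$ and $c_1=p^\alpha q^\beta$. The joint density of $(\zeta,\eta)$ is $c_0e^{-u^p/p-v^q/q}$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. The gamma density with shape $a$ is $\gamma_a(y)=y^{a-1}e^{-y}/\Gamma(a)$. Put
\[
U=\zeta^p/p,\quad V=\eta^q/q,\quad S=\zeta\eta=c_1U^\alpha V^\beta,\quad A=U^{2\beta},\quad B=V^{2\alpha}.
\]
Under $\prb=\prb_0$, the variables $U,V$ are independent with densities $\gamma_\alpha,\gamma_\beta$. Bold letters denote sums over $n$ independent copies, for example $\mathbf U=U_1+\dots+U_n$.

\subsection{Basics from probability}

We use the following known facts.

\begin{proposition}\label{PropKnown}
\begin{itemize}
\item[(a)] \cite{SZ,RR} If $G\in\R^n$ has independent coordinates with density proportional to $e^{-|u|^p/p}$, then $G/\|G\|_p$ follows the cone measure and is independent of $\|G\|_p$. The direction of a uniform point of the $\ell_p^n$ ball also follows the cone measure.
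\item[(b)] \cite[Lemma 2]{NR} The density of the surface measure with respect to the cone measure is proportional to $(\sum_i|x_i|^{2p-2})^{1/2}$.
\item[(c)] \cite[Chapter 9]{Ki} Let $y_1>y_2>\dots$ be the points of a Poisson process on $(0,\infty)$ with intensity $ae^{-y}dy/y$. Their sum has density $\gamma_a$ and is independent of $(y_i/\sum_ly_l)_i$, which is Poisson--Dirichlet with parameter $a$.
\end{itemize}
\end{proposition}

We also use, for $y\ge0$,
\begin{equation}\label{eq:sqrt}
\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-hy}}{h^{3/2}}\,dh=\frac1{\sqrt\pi}\int_\R ye^{-yu^2}du,\qquad
\Big|\sqrt y-\frac{1+y}2\Big|\le(y-1)^2 .
\end{equation}

\begin{lem}\label{LemK}
For all $a>0$ we have $\omega_p(a)\ge1/(1+a)$ and $|(\log\omega_p)'(a)|+|(\log K)'(a)|\le C/a$. For $a\ge1$ we have $K(a)=1+O(1/a)$.
\end{lem}

\begin{proof}
First, $\omega_p(a)\ge\E\pi_1\ge\E\sum\pi_i^2=1/(1+a)$. In the setting of Proposition \ref{PropKnown}(c), the variable $Y=\sum y_i^{2\beta}$ has mean $a\Gamma(2\beta)$, variance $a\Gamma(4\beta)$ and Laplace transform $e^{-a\ell(h)}$, where $\ell\ge0$ does not depend on $a$. Moreover,
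\[
\frac{\Gamma(a+\beta)}{\Gamma(a)}\,\omega_p(a)=\E\sqrt Y=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-a\ell(h)}}{h^{3/2}}\,dh .
\]
The logarithmic derivative of the right-hand side lies in $[0,1/a]$, because $ue^{-u}\le1-e^{-u}$. By \eqref{eq:sqrt}, $\E\sqrt Y=\sqrt{a\Gamma(2\beta)}\,(1+O(1/a))$. The same holds with $q$ in place of $p$. The claims now follow from Stirling's formula and $(\log\Gamma)'(a)=\log a+O(1/a)$, $a>0$.
\end{proof}

\subsection{A weighted local limit theorem}

In this subsection $(X,A,B)$ is any random triple with $X\in\R^3$ and $A,B\ge0$. Put $\bar X=X-\E X$ and
\[
\varphi(\xi,h,k):=\E e^{i\langle\xi,\bar X\rangle-hA-kB},\qquad \xi\in\R^3,\quad h,k\ge0 .
\]
For $\varepsilon\in(0,1]$ we call the triple \emph{$\varepsilon$-regular} if
\begin{equation}\label{eq:reg}
\E(|\bar X|^2+A+B)^l\le C_l\,\varepsilon\quad(l\in\N),\qquad
|\varphi(\xi,h,k)|\le\big(C(|\xi|^2+h+k)^{-c}\big)^\varepsilon .
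\end{equation}
We apply this notion to families of triples with common constants. The constants in the next two lemmas depend only on $p$ and on those in their hypotheses.

Let $g_n$ be the density of the measure $\E[(\mathbf{AB})^{j/2};\mathbf X\in\cdot\,]$, and set
\[
J_n:=\frac{(2\pi n)^{3/2}\sqrt{\det\Cov X}}{(n\sqrt{\E A\,\E B})^{j}}\;g_n(n\E X).
\]
This number is unchanged by invertible affine maps of $X$ and by rescaling $A$ and $B$.

\begin{lem}\label{LemLLT}
An $\varepsilon$-regular triple satisfies $\Cov X\ge c\varepsilon\,\mathrm{Id}$ and $\E A,\E B\ge c\varepsilon$. There is $\nu_0$ such that the following holds whenever $\nu:=n\varepsilon\ge\nu_0$.
\begin{itemize}
\item[(a)] The density $g_n$ exists and is continuous, and $J_n=1+O(1/\nu)$.
\item[(b)] Let a second $\varepsilon$-regular triple, marked by $^\circ$, satisfy $|\partial(\varphi-\varphi^\circ)|\le C\varepsilon^2(1+|\xi|+h+k)$ for all partial derivatives $\partial$ of order $0,\dots,4$. Then $J_n=J_n^\circ+O(1/n)$.
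\end{itemize}
\end{lem}

\begin{proof}
Write $y=(\xi,y_4,y_5)\in\R^5$, $h=y_4^2$ and $k=y_5^2$. As a function of $y$, $\varphi$ is the characteristic function of $(\bar X,\sqrt{2A}N_1,\sqrt{2B}N_2)$, with independent standard normal $N_1,N_2$. By \eqref{eq:reg}, $1-|\varphi(y)|^2\ge c\varepsilon$ outside a fixed ball. Iterating the classical inequality $1-|\varphi(2y)|^2\le4(1-|\varphi(y)|^2)$ gives $1-|\varphi(y)|^2\ge c\varepsilon|y|^2$ inside that ball. Hence
\begin{equation}\label{eq:decay}
|\varphi(y)|\le(1+|y|^2)^{-c\varepsilon},\qquad y\in\R^5 .
\end{equation}
Expanding at $y=0$ yields the lower bounds for $\Cov X$, $\E A$ and $\E B$.

(a) Let $d=3+2j$; for $j=0$ we put $h=k=0$ and $y=\xi$. On a small fixed ball $|y|\le\delta$ we have $|\varphi-1|\le1/2$. There the moment bounds and $\E\bar X=0$ show that $\psi:=\varepsilon^{-1}\log\varphi$ has bounded derivatives up to order four in $(\xi,h,k)$. Let $-\mathsf H$ be the Hessian of $\psi$ in $y$ at $0$. For $j=1$ it is given by $\varepsilon\mathsf H=\operatorname{diag}(\Cov X,2\E A,2\E B)$. Fourier inversion and the second integral in \eqref{eq:sqrt} give
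\begin{equation}\label{eq:J}
J_n=\mathcal N(\psi)\Big(\frac\nu{2\pi}\Big)^{d/2}\int_{\R^d}\nu^{-2j}(\partial_h\partial_k)^j\varphi^n\,dy,\qquad
\mathcal N(\psi):=\frac{\sqrt{\det\mathsf H}}{(\psi_h(0)\psi_k(0))^j}.
\end{equation}
Here
\begin{equation}\label{eq:hk}
\partial_h\partial_k\varphi^n=n(n-1)\varphi_h\varphi_k\varphi^{n-2}+n\varphi_{hk}\varphi^{n-1},\qquad |\varphi_h|,|\varphi_k|,|\varphi_{hk}|\le C\varepsilon .
\end{equation}
By \eqref{eq:decay}, the integral converges absolutely for $\nu\ge\nu_0$, which justifies the inversion. Its part over $|y|>\delta$ is $O(e^{-c\nu})$.

On $|y|\le\delta$ the integrand is $ae^{\nu\psi}$, where $a=(\psi_h\psi_k+\psi_{hk}/\nu)^j$ and $\operatorname{Re}\psi\le-c|y|^2$. Let $a_1$ be the linear Taylor term of $a$ and $\psi_3$ the cubic Taylor term of $\psi$, both in $y$. Then
\[
ae^{\nu\psi}=e^{-\nu\langle y,\mathsf Hy\rangle/2}\big(a(0)+a_1+\nu a(0)\psi_3\big)+O\big((|y|^2+\nu|y|^4+\nu^2|y|^6)e^{-c\nu|y|^2}\big).
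\]
The odd terms integrate to zero. So the contribution $J^{\rm in}(\psi)$ of the ball to \eqref{eq:J} is $1+O(1/\nu)$.

(b) On the ball, $\psi-\psi^\circ$ and its derivatives up to order four are $O(\varepsilon)$. In particular $|\psi-\psi^\circ|\le C\varepsilon|y|^2$. For complex $z$ with $|z|\le c'/\varepsilon$, where $c'$ is small, put $\psi^z=\psi^\circ+z(\psi-\psi^\circ)$. This function has bounded derivatives, $\operatorname{Re}\psi^z\le-c|y|^2$, and $|\psi^z_h(0)|,|\psi_k^z(0)|\ge c$. The computation in (a) therefore applies, with the holomorphic branch of $\sqrt{\det\mathsf H}$. Thus $z\mapsto J^{\rm in}(\psi^z)-1$ is holomorphic and $O(1/\nu)$ on this disc.

We may assume $\varepsilon\le c'/2$, since otherwise (b) follows from (a). Cauchy's estimate then gives
\[
J^{\rm in}(\psi)-J^{\rm in}(\psi^\circ)=O(\varepsilon/\nu)=O(1/n).
\]
On $|y|>\delta$, by \eqref{eq:decay} and \eqref{eq:hk}, the two integrands differ by at most $C\varepsilon\nu(1+|y|^2)^{1-c\nu}$. Also $\mathcal N(\psi)-\mathcal N(\psi^\circ)=O(\varepsilon)$. So the outer contributions differ by $O(\varepsilon\nu^4e^{-c\nu})=O(1/n)$.
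\end{proof}

It suffices to verify the decay condition at $h=k=0$ in the following situation. Let $L_1,L_2$ be independent symmetric stable variables with characteristic functions $e^{-|u|^{2\beta}}$ and $e^{-|u|^{2\alpha}}$. If $A=|\langle e_1,X\rangle|^{2\beta}$ and $B=|\langle e_2,X\rangle|^{2\alpha}$ for vectors $e_1,e_2$, then Fubini's theorem gives
\begin{equation}\label{eq:stable}
|\varphi(\xi,h,k)|\le\E\big|\varphi(\xi+h^{q/2}L_1e_1+k^{p/2}L_2e_2,0,0)\big| .
\end{equation}

\begin{lem}\label{LemStable}
Suppose that \eqref{eq:stable} holds with $|e_1|\asymp|e_2|\asymp1$. If the second condition in \eqref{eq:reg} holds for $h=k=0$, then it holds for all $h,k\ge0$, with other constants.
\end{lem}

\begin{proof}
Let $\xi^*$ be the random argument in \eqref{eq:stable}, and let $a=\max(h^{q/2},k^{p/2})$. By Jensen's inequality, $|\varphi(\xi,h,k)|^{1/\varepsilon}\le\E\min(1,C|\xi^*|^{-c})$, where we may take $c<1$. Stable densities are bounded, so this is at most $Ca^{-c}$. That bound suffices if $a\ge|\xi|^{1/2}$. If $a<|\xi|^{1/2}$, the power tails of $L_1,L_2$ give $\prb[|\xi^*|<|\xi|/2]\le C|\xi|^{-c'}$, which again suffices.
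\end{proof}

\section{Proofs of the main results}

We first study the triple $((S,U,V),A,B)$ under $\prb_\theta$. Put $T=U+V$, $H=U/T$ and $D=\beta U-\alpha V=T(H-\alpha)$. Then
\[
S=TW,\qquad W=W(H):=c_1H^\alpha(1-H)^\beta\in[0,1].
\]
Under $\prb_0$, the variable $T$ is standard exponential and independent of $H$, and $H$ has the beta density $\mathsf h(y)\propto y^{\alpha-1}(1-y)^{\beta-1}$. Hence $M(\theta)=\E(1-\theta W)^{-1}$. Under $\prb_\theta$,
\begin{equation}\label{eq:polar}
\mathcal E:=T-\theta S\ \text{ is standard exponential and independent of }H,
\end{equation}
and $H$ has density proportional to $\mathsf h/(1-\theta W)$. Differentiation gives
\begin{equation}\label{eq:W}
W'(y)=\frac{(\alpha-y)W(y)}{y(1-y)},\qquad W''(y)=-\frac{\alpha\beta W(y)}{y^2(1-y)^2}\le-c,\qquad 1-W(y)\asymp(y-\alpha)^2 .
\end{equation}
Since $\mathsf h(y)/|W'(y)|\propto1/|y-\alpha|$, the density of $W$ under $\prb_0$ is $\asymp(1-y)^{-1/2}$ on $(0,1)$.

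For now we regard $\tau$ as a function of $\theta$. With $L=\log M$, define
\[
\tau:=1+\theta L'(\theta),\qquad \mathsf x(\theta):=L'(\theta)/\tau,\qquad\text{so that}\quad 1-\theta\mathsf x(\theta)=1/\tau .
\]

\begin{lem}\label{LemCov}
For $\theta<1$ we have $\E_\theta(S,U,V)=\tau\,(\mathsf x(\theta),\alpha,\beta)$ and
\[
\Var_\theta T=\tau+\theta\frac{d\tau}{d\theta},\qquad \det\Cov_\theta(S,U,V)=\alpha\beta\tau^3\mathsf x'(\theta)>0 .
\]
\end{lem}

\begin{proof}
Rescaling $U$ and $V$ gives $\log\E e^{\theta S+uT+vD}=z+L(\theta e^z)$ for small $u,v$, where
\[
z=-\alpha\log(1-u-\beta v)-\beta\log(1-u+\alpha v)=u+\tfrac12(u^2+\alpha\beta v^2)+\dots
\]
Differentiate at $u=v=0$, and write $\tau'=d\tau/d\theta=L'+\theta L''$. The means of $S,T,D$ are $L',\tau,0$. Their variances are $L''$, $\tau+\theta\tau'$ and $\alpha\beta\tau$. Further, $\Cov_\theta(S,T)=\tau'$, and $D$ is uncorrelated with $S$ and $T$. The determinant is thus $\alpha\beta\tau(L''\tau-L'\tau')=\alpha\beta\tau^3\mathsf x'$. The map $(U,V)\mapsto(T,D)$ has determinant $-1$. Positivity holds because $S,U,V$ satisfy no affine relation.
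\end{proof}

The next lemma covers all levels that are bounded away from zero.

\begin{lem}\label{LemUpper}
Fix $\lambda_0>0$ and put $\delta=1-\theta$. Uniformly in $-\lambda_0\le\theta<1$, we have $\tau\asymp1/\delta$, and the triple formed by $X=(\delta T,\sqrt\delta D,T-S)$, $\delta^{2\beta}A$ and $\delta^{2\alpha}B$ is $1$-regular under $\prb_\theta$. The constants depend on $p$ and $\lambda_0$.
\end{lem}

\begin{proof}
Let $Y=(H-\alpha)/\sqrt\delta$, $Q(Y)=(1-W)/\delta$ and $N(Y)=W+Q(Y)=(1-\theta W)/\delta$. By \eqref{eq:W}, $Q''\ge c$, $Q(y)\asymp y^2$ and $N(y)\asymp1+y^2$. We have
\[
X=\mathcal E\,\mathsf v(Y),\qquad \mathsf v(y):=\frac{(1,y,Q(y))}{N(y)} .
\]
The curve $\mathsf v$ is bounded, so \eqref{eq:polar} gives the moment bounds in \eqref{eq:reg}.

The density of $Y$ is $\mathsf h(\alpha+\sqrt\delta y)/N(y)$ divided by a constant. That constant is bounded below, as one sees by integrating over a small fixed neighbourhood of $0$. So the density is at most $C/(1+y^2)$ where $\sqrt\delta|y|\le b/2$, and at most $C\delta\,\mathsf h(\alpha+\sqrt\delta y)$ elsewhere. As $N\le C/\delta$, it follows that $\E_\theta N(Y)^{1/4}\le C$. Hence $\delta\tau=\E_\theta N(Y)^{-1}\asymp1$. The density is also bounded in $L^a$ for any fixed $a>1$ with $\mathsf h\in L^a$. Therefore $\sup_y\E_\theta|Y-y|^{-c}\le C$ for small $c$.

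Let $Y_1,Y_2,Y_3$ be independent copies of $Y$, and let $\Delta=\det(\mathsf v(Y_1),\mathsf v(Y_2),\mathsf v(Y_3))$. Second divided differences of $Q$ are bounded below, so
\[
|\Delta|\ge c\,\frac{|Y_1-Y_2||Y_1-Y_3||Y_2-Y_3|}{N(Y_1)N(Y_2)N(Y_3)} .
\]
H\"older's inequality gives $\E_\theta|\Delta|^{-c}\le C$ for some $c\in(0,1)$. By Cramer's rule, $\max_l|\langle\xi,\mathsf v(Y_l)\rangle|\ge c|\xi||\Delta|$. Integrating out $\mathcal E$, we obtain
\[
|\varphi(\xi,0,0)|^3\le\E_\theta\prod_{l=1}^3\big|1-i\langle\xi,\mathsf v(Y_l)\rangle\big|^{-1}\le C|\xi|^{-c}.
\]
Finally, $\delta U=\langle(\alpha,\sqrt\delta,0),X\rangle$ and $\delta V=\langle(\beta,-\sqrt\delta,0),X\rangle$, so Lemma \ref{LemStable} applies.
\end{proof}

Now let $\theta=-\lambda$ with $\lambda$ large, and put $Z=\lambda S$. We compare with a reference triple built from three independent objects: a variable $Z^\circ$ with density $\gamma_{1-\tau}$, and Poisson processes $(u_i)$, $(v_i)$ with intensities $\alpha\tau e^{-y}dy/y$ and $\beta\tau e^{-y}dy/y$. Set
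\[
U^\circ=\sum u_i,\qquad V^\circ=\sum v_i,\qquad A^\circ=\sum u_i^{2\beta},\qquad B^\circ=\sum v_i^{2\alpha}.
\]
Both $(Z,U,V)$ and $(Z^\circ,U^\circ,V^\circ)$ have mean $(1-\tau,\alpha\tau,\beta\tau)$. For $\xi=(\xi_0,\xi_1,\xi_2)$ write
\[
r=1-i\xi_0,\quad s=1-i\xi_1,\quad t=1-i\xi_2,\quad \Pi=|s||t|(1+h)(1+k),
\]
\[
F(\xi,h,k):=r\,\E_{-\lambda}e^{i(\xi_0Z+\xi_1U+\xi_2V)-hA-kB},
\]
and define $F^\circ$ in the same way. With $\mathsf f(y)=e^{i\xi_1y-hy^{2\beta}}-1$ and $\mathsf g(y)=e^{i\xi_2y-ky^{2\alpha}}-1$, Campbell's formula gives
\[
F^\circ=e^{\tau\Lambda},\qquad \Lambda:=\log r+\int_0^\infty\big(\alpha\mathsf f(y)+\beta\mathsf g(y)\big)e^{-y}\frac{dy}y .
\]
Below, $\partial$ is any partial derivative in $(\xi,h,k)$ of order $0,\dots,6$.

\begin{lem}\label{LemLower}
There is $\lambda_0>1$ such that the following holds uniformly in $\lambda\ge\lambda_0$.
\begin{itemize}
\item[(a)] $\tau\le1/2$ and $1/\tau=\log\lambda+O(1)$.
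\item[(b)] $|\partial(F-F^\circ)|\le C\tau^2|r|\Pi^{1/28}$. If $\partial$ has positive order, then $|\partial F|+|\partial F^\circ|\le C\tau|r|\Pi^{1/28}$.
\item[(c)] $|F|,|F^\circ|\le e^{C\tau}|r|^{3/4}$.
\item[(d)] The triples $((\sqrt\tau Z,U,V),A,B)$ and $((\sqrt\tau Z^\circ,U^\circ,V^\circ),A^\circ,B^\circ)$ are $\tau$-regular and satisfy the derivative bounds assumed in Lemma \ref{LemLLT}(b).
\end{itemize}
\end{lem}

\begin{proof}
Let $G(\mu):=\E[\mu/(1+\mu W)]$ for $\mu\in\mathbb C\setminus(-\infty,0]$. Then $G(\lambda)=\lambda M(-\lambda)$ and $\tau=\lambda G'(\lambda)/G(\lambda)$. Rescaling $U,V$ for positive $r,s,t$ and continuing analytically gives
\begin{equation}\label{eq:FG}
F(\xi,0,0)=G(\mu)/G(\lambda),\qquad \mu=\lambda rs^{-\alpha}t^{-\beta}.
\end{equation}

(a) Put $\tau_0=c_0/G(\lambda)$. The pair $(Z,U)$ has density $\tau_0\alpha e^{-z-u-v}/u$, where $v$ is determined by $u^\alpha v^\beta=z/(c_1\lambda)$. Say that a function has \emph{size} $a$ if its modulus is at most $ay^b(1+y)^{N}$, for a fixed $N$. If $f,g$ have size $a$ and $l\ge0$ is fixed, then
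\begin{align}
\E_{-\lambda}[Z^le^{i\xi_0Z}f(U)]&=\tau_0\alpha\int_0^\infty z^le^{-rz}dz\int_0^\infty f(u)e^{-u}\frac{du}u+O(\tau_0a\lambda^{-b}),\label{eq:one}\\
\E_{-\lambda}[Z^l|f(U)g(V)|]&=O(\tau_0a^2\lambda^{-b}).\label{eq:two}
\end{align}
Indeed, $1-e^{-v}\le v^{b\beta}$ and $|g(v)|e^{-v}\le Cav^{b\beta}$, while $u^bv^{b\beta}=u^{b\beta}(z/(c_1\lambda))^b$. The analogue of \eqref{eq:one} holds for $V$, with $\beta$ in place of $\alpha$.

Taking $f(u)=u$ and $l=\xi_0=0$ yields $\tau=\tau_0(1+O(\lambda^{-b}))$. Hence $\lambda G'(\lambda)=c_0+O(\lambda^{-b})$ and $G(\lambda)=c_0\log\lambda+O(1)$. This proves (a).

(b) The functions $\mathsf f,\mathsf g$ have size $C\Pi$, and their derivatives of positive order in $(\xi,h,k)$ have size $C$. Write
\[
F=F_0(r)+r\,\E_{-\lambda}\big[e^{i\xi_0Z}\big(\mathsf f(U)+\mathsf g(V)+\mathsf f(U)\mathsf g(V)\big)\big],\qquad F_0(r)=G(\lambda r)/G(\lambda).
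\]
Differentiating \eqref{eq:FG} in $s$ shows that $F_0'(r)=\alpha^{-1}\E_{-\lambda}[Ue^{i\xi_0Z}]$. By \eqref{eq:one}, $F_0'(r)-\tau_0/r$ and its derivatives are $O(\lambda^{-b})$. We also have $F_0(1)=1$, $|\Lambda|\le C\log(2|r|\Pi)$, and $|\partial\Lambda|\le C$ for positive orders. Thus \eqref{eq:one}, \eqref{eq:two} and $\tau-\tau_0=O(\lambda^{-b})$ give
\[
|\partial(F-1-\tau\Lambda)|\le C|r|\lambda^{-b}\Pi^2 .
\]
Since $Z+U+V=\mathcal E$, we have $|\partial F|\le C|r|$. So the left-hand side is also at most $C|r|\log(2\Pi)$. Take the geometric mean of the two bounds, with weight $1/112$ on the first. Every fixed negative power of $\lambda$ is $O(\tau^2)$, so
\[
|\partial(F-1-\tau\Lambda)|\le C\tau^2|r|\Pi^{1/28}.
\]
As $\operatorname{Re}\Lambda\le\log|r|$, we also have
\[
|\partial(e^{\tau\Lambda}-1-\tau\Lambda)|\le C\tau^2(1+|\Lambda|)^2|r|^\tau\le C\tau^2|r|\Pi^{1/28}.
\]
Both claims follow.

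(c) For $\mu$ as in \eqref{eq:FG}, $|\arg\mu|\le\pi/2+|\arg r|$, and so $\cos(\frac12\arg\mu)\ge1/(2|r|)$. With $\rho=|\mu|$ and $y\ge0$, this gives
\begin{equation}\label{eq:cut}
|1+\mu y|\ge\max\Big(|1-\rho y|,\frac{1+\rho y}{2|r|}\Big).
\end{equation}
Using the bound on the density of $W$, we get
\[
|G(\mu)-G(\rho)|\le\E\frac{2\rho}{|1+\mu W|(1+\rho W)}
\le C|r|^{3/4}\int_0^1\frac{\rho\,dy}{|1-\rho y|^{1/4}(1+\rho y)^{7/4}\sqrt{1-y}}\le C|r|^{3/4}.
\]
For the last step, substitute $\rho y$ on $[0,1/2]$. On $[1/2,1]$ the two singularities have total exponent $3/4<1$, and the factor depending on $\rho$ is bounded unless $\rho\in[1/2,4]$.

Next, $\rho G'(\rho)=\E[\rho/(1+\rho W)^2]$ is at most $C$ for $\rho>0$ and at least $c$ for $\rho\ge1$. Put $d=\alpha\log|s|+\beta\log|t|$, so that $\rho=\lambda|r|e^{-d}$. Since $1/G(\lambda)\asymp\tau$,
\begin{equation}\label{eq:Fbound}
|F(\xi,0,0)|\le\frac{G(\lambda e^{-d})}{G(\lambda)}+C\tau|r|^{3/4}\le|r|^{3/4}\exp\big(C\tau-c\tau\min(d,\log\lambda)\big).
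\end{equation}
The random shifts in \eqref{eq:stable} affect only $\xi_1$ and $\xi_2$. This proves (c) for $F$. For $F^\circ$ we have $|F^\circ|\le|r|^\tau$.

(d) The moment bounds follow from \eqref{eq:one} and $Z\le\mathcal E$. For the reference triple they hold because all cumulants of $U^\circ,V^\circ,A^\circ,B^\circ$ are $O(\tau)$.

Let $a=|F(\xi,0,0)|/|r|$. We claim that
\begin{equation}\label{eq:abound}
a\le|r|^{-1/9}e^{C\tau-c\tau d}.
\end{equation}
For $d\le4\log\lambda$ this follows from \eqref{eq:Fbound}. For larger $d$, use $a\le C|r|^{-1/4}$ from \eqref{eq:Fbound} and $a\le C\lambda|r|e^{-d}$ from \eqref{eq:cut}. They give $a^9\le C\lambda|r|^{-1}e^{-d}\le|r|^{-1}e^{-d/2}$ when $\lambda_0$ is large. For the reference triple $a=|r|^{\tau-1}e^{-\tau d}$, so \eqref{eq:abound} holds there too.

Passing from $Z$ to $\sqrt\tau Z$ replaces $|r|^2$ by $1+\tau\xi_0^2\ge(1+\xi_0^2)^\tau$. Hence \eqref{eq:abound} gives the decay condition in \eqref{eq:reg} at $h=k=0$. The first triple satisfies \eqref{eq:stable}. So does the second, by Jensen's inequality and
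\[
\Lambda(\xi,h,k)=\E\Lambda\big((\xi_0,\xi_1+h^{q/2}L_1,\xi_2+k^{p/2}L_2),0,0\big).
\]
By Lemma \ref{LemStable}, both triples are $\tau$-regular. Their vectors have the same bounded mean, so (b) gives the derivative bounds.
\end{proof}

From now on $\lambda_0$ is fixed as in Lemma \ref{LemLower}. We can now justify the definitions made in the introduction.

\begin{lem}\label{LemRate}
The map $\mathsf x$ is an increasing diffeomorphism from $(-\infty,1)$ onto $(0,1)$, and its inverse $\theta(x)$ is the unique minimizer in \eqref{eq:I}. We have $I=\log(\tau/M)$, $I'=\theta\tau$ and $I''>0$, and $\tau(x)\sim1/\log(1/x)$ as $x\to0$. As functions of $\theta$,
\begin{equation}\label{eq:deriv}
\Big|\frac{dI}{d\theta}\Big|\asymp\frac1{1-\theta}\quad(|\theta|\ge\tfrac12),\qquad
\Big|\frac{d\log u}{d\theta}\Big|\le\frac C{1-\theta}\quad\text{for }u\in\{\tau,\mathsf x',\E_\theta A,\E_\theta B\}.
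\end{equation}
In particular, $I$ tends to infinity at $0$ and at $1$.
\end{lem}

\begin{proof}
By Lemma \ref{LemCov}, $\mathsf x'>0$. As $\theta\to1$, we have $1-\theta\mathsf x=1/\tau\to0$. As $\lambda\to\infty$, we have $\mathsf x(-\lambda)=(1-\tau)/(\lambda\tau)\sim\lambda^{-1}\log\lambda$. This gives the range of $\mathsf x$ and the behaviour of $\tau$ at $x=0$.

The derivative of $(1-\theta x)M(\theta)$ in $\theta$ is $\tau M(\theta)(\mathsf x(\theta)-x)$, which identifies the minimizer. It follows that $I=\log(\tau/M)$, $I'=\theta\tau$ and $I''=\Var_\theta T/\mathsf x'$.

Let $X$ be the vector of Lemma \ref{LemUpper} with $\varepsilon=1$, or that of Lemma \ref{LemLower}(d) with $\varepsilon=\tau$. Then $\det\Cov X\asymp\varepsilon^3$. By Lemma \ref{LemCov}, $\mathsf x'\asymp1$ in the first case and $\mathsf x'\asymp1/(\tau\lambda^2)$ in the second. Since $dI/d\theta=\theta\tau\mathsf x'$, the first part of \eqref{eq:deriv} follows.

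For the second part, use $\frac d{d\theta}\E_\theta Y=\Cov_\theta(Y,S)$ and
\[
\frac d{d\theta}\log\det\Cov_\theta(S,U,V)=\Cov_\theta\big(\langle\bar X,(\Cov X)^{-1}\bar X\rangle,S\big).
\]
Since $(1-\theta)S\le\mathcal E$, we have $(1-\theta)|\Cov_\theta(Y,S)|\le\E_\theta[Y(1+\mathcal E)]$ for $Y\ge0$. For $Y\in\{U,A,B,|\bar X|^2\}$ the right-hand side is at most $C\E_\theta Y$. This follows from the lower bounds in Lemma \ref{LemLLT} and $\E_\theta U=\alpha\tau$, combined with $|X|\le C\mathcal E$ in the first case and with \eqref{eq:one}, \eqref{eq:two} in the second. Lemma \ref{LemCov} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{ThmA}}

\emph{Step 1: an exact formula.} Put
\[
R=\frac{\mathbf S}{c_1\mathbf U^\alpha\mathbf V^\beta},\qquad \Xi=\frac{\sqrt{\mathbf{AB}}}{\mathbf U^\beta\mathbf V^\alpha}.
\]
By Proposition \ref{PropKnown}, $(R,\Xi)$ is independent of $(\mathbf U,\mathbf V)$ under $\prb_0$, and the law of $\Rn$ is $\E[\Xi^j;R\in\cdot\,]/\E\Xi^j$.

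Let $g_{n,\theta}$ be the density of $\E_\theta[(\mathbf{AB})^{j/2};(\mathbf S,\mathbf U,\mathbf V)\in\cdot\,]$. For $n\ge n_0$, Lemmas \ref{LemLLT} and \ref{LemUpper} show that $g_{n,0}$ exists and is continuous. By tilting, the same holds for every $\theta<1$. In the coordinates $(R,\mathbf U,\mathbf V)$, the measure for $\theta=0$ is a product measure. So $f_n$ exists and is continuous, and for all $\rho>0$ and $\theta<1$,
\begin{equation}\label{eq:exact}
g_{n,\theta}(\rho x,\alpha\rho,\beta\rho)=\frac{e^{\theta\rho x}}{\rho M(\theta)^n}\,f_n(x)\,\gamma_{n\alpha}(\alpha\rho)\gamma_{n\beta}(\beta\rho)\,\big(\rho\,\alpha^\beta\beta^\alpha\,\E\Xi\big)^j .
\end{equation}
By independence, \eqref{eq:sqrt} and Stirling's formula,
\[
\alpha^\beta\beta^\alpha\,\E\Xi=\alpha^\beta\beta^\alpha\,\frac{\E\sqrt{\mathbf A}\;\E\sqrt{\mathbf B}}{\E\mathbf U^\beta\;\E\mathbf V^\alpha}=\sqrt{\E A\,\E B}\,\big(1+O(1/n)\big).
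\]
Choose $\theta=\theta(x)$ and $\rho=n\tau$. The point in \eqref{eq:exact} is then the mean of $(\mathbf S,\mathbf U,\mathbf V)$ under $\prb_\theta$. Moreover, $\theta\rho x=n(\tau-1)$ and
\[
\gamma_{n\alpha}(\alpha\rho)\gamma_{n\beta}(\beta\rho)=\frac{\tau^{n-2}e^{-n(\tau-1)}}{2\pi n\sqrt{\alpha\beta}\,\Gamma^*(n\alpha)\Gamma^*(n\beta)} .
\]
With Lemma \ref{LemCov} we obtain, uniformly in $x$,
\[
f_n(x)=\sqrt{\frac{n\tau^3\theta'(x)}{2\pi}}\,\chi(x)^je^{-nI(x)}J_n\,\big(1+O(1/n)\big),
\]
where $J_n$ belongs to the triple $((S,U,V),A,B)$ under $\prb_{\theta(x)}$. It remains to show that
\begin{equation}\label{eq:goal}
J_n=K(n\tau)\big(1+O(1/n)\big).
\end{equation}

\emph{Step 2: levels that are not exponentially small.} If $\theta(x)\ge-\lambda_0$, then $\tau\ge c$. Both $J_n$ and $K(n\tau)$ are then $1+O(1/n)$, by Lemmas \ref{LemK}, \ref{LemLLT}(a) and \ref{LemUpper}.

For $\theta=-\lambda\le-\lambda_0$, put $\nu=n\tau$. Let $g_\lambda$ and $g_\lambda^\circ$ be the weighted densities $g_n$ of the triples $((Z,U,V),A,B)$ and $((Z^\circ,U^\circ,V^\circ),A^\circ,B^\circ)$. Proposition \ref{PropKnown}(c) gives
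\begin{equation}\label{eq:gcirc}
g^\circ_\lambda(z,u,v)=\gamma_{n-\nu}(z)\gamma_{\alpha\nu}(u)\gamma_{\beta\nu}(v)\big(u^\beta v^\alpha\,\omega(\nu)\big)^j,\qquad \omega(\nu):=\omega_p(\alpha\nu)\omega_q(\beta\nu).
\end{equation}
We have $n\E A^\circ=\alpha\nu\Gamma(2\beta)$ and $n\E B^\circ=\beta\nu\Gamma(2\alpha)$. Since $\nu\le n/2$, it follows that
\begin{equation}\label{eq:Jcirc}
J_n^\circ=K(\nu)/\Gamma^*(n-\nu)=K(\nu)\big(1+O(1/n)\big).
\end{equation}
If $\nu\ge\nu_0$, then $K(\nu)\asymp1$, and Lemmas \ref{LemLLT}(b) and \ref{LemLower}(d) give \eqref{eq:goal}.

\emph{Step 3: comparison of the densities for bounded $\nu$.} Here the Fourier transform of $g^\circ_\lambda$ need not be integrable, and we use homogeneity instead. We claim that for $\lambda\ge\lambda_0$, $\nu=n\tau\le C$ and $n\ge n_0$,
\begin{equation}\label{eq:small}
\sup_{z>0}|g_\lambda(z,\alpha,\beta)-g_\lambda^\circ(z,\alpha,\beta)|\le C\nu^2n^{-3/2}.
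\end{equation}
Write
\[
E:=F^n-(F^\circ)^n=(F-F^\circ)\sum_{l=0}^{n-1}F^l(F^\circ)^{n-1-l}.
\]
When a summand is differentiated, there are $O(n^a)$ terms in which exactly $a\le6$ of its $n-1$ factors are hit. By Lemma \ref{LemLower}(b), each factor that is hit is $O(\tau|r|\Pi^{1/28})$. By Lemma \ref{LemLower}(c), the product of the others is $O(|r|^{3n/4})$. Since $n\tau\le C$,
\begin{equation}\label{eq:E}
|\partial E|\le Cn\tau^2|r|^{7+3n/4}\,\Pi^{1/4}.
\end{equation}

Let $\mathcal D=r^n(\hat g_\lambda-\hat g^\circ_\lambda)$, where the hat denotes the Fourier transform. For $j=0$ we have $\mathcal D=E(\xi,0,0)$. For $j=1$, \eqref{eq:sqrt} gives
\[
\mathcal D=\frac1{4\pi}\int_0^\infty\!\!\int_0^\infty\frac{E(\xi,0,0)-E(\xi,h,0)-E(\xi,0,k)+E(\xi,h,k)}{(hk)^{3/2}}\,dh\,dk .
\]
By \eqref{eq:E}, the numerator and its first four derivatives in $\xi_0$ are bounded by
\[
Cn\tau^2|r|^{7+3n/4}|st|^{1/4}\min(h,h^{1/4})\min(k,k^{1/4}).
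\]
So for both values of $j$,
\begin{equation}\label{eq:D}
|(r\partial_r)^l\mathcal D|\le Cn\tau^2|r|^{11+3n/4}|st|^{1/4},\qquad 0\le l\le4 .
\end{equation}

Both Fourier transforms extend holomorphically to $\operatorname{Re}r,\operatorname{Re}s,\operatorname{Re}t>0$. For positive $r,s,t$, the function $s^{j\beta}t^{j\alpha}\mathcal D$ depends only on $rs^{-\alpha}t^{-\beta}$. For the term with $g_\lambda$ this follows by rescaling all $U_i$ and $V_i$, and for the other term from \eqref{eq:gcirc}. By analytic continuation,
\[
s\partial_s\mathcal D=-(j\beta+\alpha r\partial_r)\mathcal D,\qquad t\partial_t\mathcal D=-(j\alpha+\beta r\partial_r)\mathcal D .
\]
Thus $s^2t^2\partial_s^2\partial_t^2\mathcal D$ is a fixed linear combination of the functions $(r\partial_r)^l\mathcal D$, $l\le4$. By \eqref{eq:D},
\[
\int_{\R^3}\big|\partial_{\xi_1}^2\partial_{\xi_2}^2(\hat g_\lambda-\hat g_\lambda^\circ)\big|\,d\xi
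\le Cn\tau^2\int_{\R^3}|r|^{11-n/4}|st|^{-7/4}d\xi\le C\sqrt n\,\tau^2 .
\]
The function inside the modulus on the left is the Fourier transform of $u^2v^2(g_\lambda-g^\circ_\lambda)$. Fourier inversion proves \eqref{eq:small}.

\emph{Step 4: exponentially small levels.} Suppose that $\lambda_x:=-\theta(x)\ge\lambda_0$ and $\nu_x:=n\tau(x)<\nu_0$. Keep $x$ fixed and let $\lambda$ vary; $\tau$ and $\nu=n\tau$ now refer to $\theta=-\lambda$. By \eqref{eq:exact} and \eqref{eq:gcirc},
\[
\mathcal Q(\lambda):=\frac{g_\lambda(\lambda\rho x,\alpha\rho,\beta\rho)}{g^\circ_\lambda(\lambda\rho x,\alpha\rho,\beta\rho)}
=C(n,x)\,\frac{(c_1\lambda x)^\nu\,\Gamma(n-\nu)\Gamma(\alpha\nu)\Gamma(\beta\nu)}{G(\lambda)^n\,\omega(\nu)^j},
\]
where $C(n,x)$ depends on neither $\lambda$ nor $\rho$. In particular, $\mathcal Q$ does not depend on $\rho$.

Let $\lambda$ lie between $\lambda_x$ and $\lambda_*:=\nu_x\lambda_x$. By Lemma \ref{LemLower}(a), $\log\lambda_x\asymp n/\nu_x$, while $|\log\nu_x|\le C/\nu_x$. Hence $\log\lambda=(1+O(1/n))\log\lambda_x$. For large $n$ we therefore have $\lambda\ge\lambda_0$ and $\nu\asymp\nu_x$ on this interval.

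At $\lambda=\lambda_*$ take $\rho=1$. Since $\lambda_*x=n-\nu_x$, formula \eqref{eq:gcirc} and Lemma \ref{LemK} show that the denominator of $\mathcal Q$ is at least $c\nu^2n^{-1/2}$. So \eqref{eq:small} gives $\mathcal Q(\lambda_*)=1+O(1/n)$.

To pass to $\lambda_x$, use $n\lambda G'(\lambda)/G(\lambda)=\nu$, which yields
\[
\frac{d\log\mathcal Q}{d\log\lambda}=\frac{d\nu}{d\log\lambda}\Big[\log(c_1\lambda x)+\frac d{d\nu}\log\frac{\Gamma(n-\nu)\Gamma(\alpha\nu)\Gamma(\beta\nu)}{\omega(\nu)^j}\Big].
\]
The bracket is $O(1/\nu_x)$, by Lemma \ref{LemK} and $|\log(\lambda x/n)|\le C+|\log\nu_x|$. By Lemma \ref{LemCov}, and Lemma \ref{LemLower}(b) at the origin,
\[
\frac{d\tau}{d\log\lambda}=\Var_{-\lambda}(U+V)-\Var(U^\circ+V^\circ)=O(\tau^2).
\]
So $d\log\mathcal Q/d\log\lambda=O(\nu_x/n)$, while $\log\lambda$ ranges over an interval of length $|\log\nu_x|$. Hence $\mathcal Q(\lambda_x)=1+O(1/n)$.

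With $\rho=\nu_x$, the number $\mathcal Q(\lambda_x)$ is the ratio of the two densities at their common mean. By Lemma \ref{LemLower}(d) and the lower bounds in Lemma \ref{LemLLT}, the normalizing factors in $J_n$ and $J_n^\circ$ have ratio $1+O(\tau)=1+O(1/n)$. Thus $J_n=J_n^\circ(1+O(1/n))$, and \eqref{eq:Jcirc} gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{ThmB}}

By Lemma \ref{LemRate}, $w$ is a diffeomorphism from $(0,1)$ onto $\R$, with $w'=\theta\tau/w$ and $|w(x)|\ge c|x-m|$. Regard $P_n$ as a function of $w$. Theorem \ref{ThmA} then says that $w(\Rn)$ has density
\[
\sqrt n\,\phi(\sqrt nw)\,P_n(w)\big(1+O(1/n)\big),\qquad w\in\R .
\]
We have
\begin{equation}\label{eq:Pn}
\Big|\frac d{dw}\log P_n\Big|\le C(1+|w|).
\end{equation}
For $|\theta|\le1/2$ this follows from smoothness and Lemma \ref{LemK}. For $|\theta|\ge1/2$, \eqref{eq:deriv} and Lemma \ref{LemK} show that $\log(P_n/|w|)$ has a bounded derivative with respect to $I=w^2/2$, and $|w|\ge c$.

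Let $w=w(x)\ge0$; the case $w<0$ is symmetric. Put $\ell(t)=wt+t^2/2$ and $a=nw+\sqrt n$. Then
\[
\frac{T_n(x)}{\Phi(-\sqrt nw)P_n(w)}=\big(1+O(1/n)\big)\,\frac{\int_0^\infty e^{-n\ell(t)}\,P_n(w+t)/P_n(w)\,dt}{\int_0^\infty e^{-n\ell(t)}dt}.
\]
The denominator is at least $c/a$. By \eqref{eq:Pn} and $t\le1+\ell(t)$,
\[
\Big|\frac{P_n(w+t)}{P_n(w)}-1\Big|\le C\big(t+\ell(t)\big)e^{C\ell(t)}.
\]
Also $n\ell(t)\ge at-1/2$. For large $n$, the quotient of integrals therefore differs from $1$ by at most
\[
Ca\int_0^\infty\Big(t+\frac1n\Big)e^{-n\ell(t)/4}dt\le C\Big(\frac1a+\frac1n\Big)\le\frac C{\sqrt n+n|x-m|}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{ThmC}}

From $M(\theta)=\sum_km_k\theta^k/k!$ and $\mathsf x=M'/(M+\theta M')$ we get
\[
\mathsf x(\theta)=m+\sigma^2\theta+\Big(\frac{\kappa_3}2+m\sigma^2\Big)\theta^2+O(\theta^3),\qquad \tau=1+m\theta+O(\theta^2).
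\]
Since $I'=\theta\tau$, this gives $I''(m)=\sigma^{-2}$ and $I'''(m)=-\kappa_3\sigma^{-6}$. Moreover,
\[
\frac d{d\theta}\log\E_\theta\zeta^{2p-2}\Big|_{\theta=0}=m\Big(\frac{\E\zeta^{2p-1}}{\E\zeta^{2p-2}\,\E\zeta}-1\Big)=m\big(\varrho(\alpha)-1\big),
\]
and likewise for $\eta$. So at $\theta=0$ the function $\sqrt{\tau^3/\mathsf x'}\,\chi^j$ has value $1/\sigma$ and logarithmic derivative $\kappa_1-\kappa_3/(2\sigma^2)$.

Let $x=m+\sigma t/\sqrt n$ lie in a small fixed neighbourhood of $m$. By Theorem \ref{ThmA} and Lemma \ref{LemK}, the density of $\sqrt n(\Rn-m)/\sigma$ at $t$ is
\[
\phi(t)\exp\Big(\frac{\kappa_3t^3}{6\sigma^3\sqrt n}+O\Big(\frac{t^4}n\Big)\Big)\Big(1+\Big(\frac{\kappa_1}\sigma-\frac{\kappa_3}{2\sigma^3}\Big)\frac t{\sqrt n}+O\Big(\frac{1+t^2}n\Big)\Big).
\]
This differs from the claimed expansion by $O(n^{-1}(1+t^8)e^{-t^2/4})$. Outside the neighbourhood, the density has exponentially small integral by Theorem \ref{ThmB}, and so does the modulus of the expansion. This proves the $L^1$ bound. Integrating it gives the formula for the Kolmogorov distance.

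Taking $t=1$ shows that the maximum is positive as soon as $\kappa_1>0$. This is clear for $j=0$. For $j=1$, the duplication formula gives
\[
\varrho(a)=\frac{2^{1-2a}\sqrt\pi}{\Gamma(a+\frac12)\Gamma(2-a)} .
\]
So $\varrho$ is log-concave on $[0,1]$, with $\varrho(0)=\varrho(1/2)=2$ and $\varrho(1)=1$. Hence $\varrho\ge2$ on $[0,1/2]$ and $\varrho>1$ on $[1/2,1)$. Therefore $\varrho(\alpha)+\varrho(\beta)>3$. \qed

\subsection{Proof of Theorem \ref{ThmD}}

The asymptotic formula in (i) follows from Theorem \ref{ThmB} and $\Phi(-y)=y^{-1}\phi(y)(1+O(y^{-2}))$. In particular, $n^{-1}\log T_n(x)\to-I(x)$ for fixed $x\ne m$.

For (ii), fix $t\ne0$ and put $x_n=m+tb_n/\sqrt n$. Then $P_n(x_n)\to1$ and $nI(x_n)\sim b_n^2t^2/(2\sigma^2)\to\infty$. By Theorem \ref{ThmB},
\[
b_n^{-2}\log T_n(x_n)\to-\frac{t^2}{2\sigma^2}.
\]

In both cases the rate function is continuous on its domain, is strictly monotone on each side of its zero, and tends to infinity at the ends of the domain. The upper bound for closed sets follows by covering them with two tails. The lower bound for open sets follows by writing a small interval as a difference of two tails. This proves both LDPs. Rate functions are unique, so $I$ coincides with the rate function of \cite{FP}. \qed

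\end{document}
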